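# Faces of the Traveling Deliveryman polytope spanned by random paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Méndez-Díaz, Zabala and Lucena formulated the Traveling Deliveryman Problem on $n$ customers with $O(n^3)$ ordering and flow variables, and found facets of the convex hull $\mathcal{CR}$ of its feasible solutions. We ask which sets of paths span faces of $\mathcal{CR}$. The smallest face containing at most three given paths has the same vertices as in the exponentially large Dynamic Programming formulation. For four paths this may fail. For $k$ independent, uniformly random paths, we prove that it holds with probability tending to one as $n\to\infty$, provided $k\le n^2/(\ln n)^{1500}$. In contrast, $Cn^2\ln n$ such paths, for a suitable constant $C$, lie on no common facet with probability tending to one. We deduce that, for every $k$, the probability that $k$ such paths are the vertices of a simplex face is $\exp(-k^2/n^3)+o(1)$.

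*Keywords:* Traveling deliveryman problem; Polyhedral combinatorics; Neighborly polytopes

## 1. Introduction

A vehicle leaves a depot and must call on $n$ customers. The Traveling Deliveryman Problem (TDP) asks for the visiting order with the least total waiting time. Méndez-Díaz, Zabala and Lucena [10] modeled it by combining the variables of the Linear Ordering Problem (LOP) with one flow from the depot to each customer. They computed the dimension of the resulting polytope $\mathcal{CR}$, which is about $n^3$, and described several families of facets.

Their variables record, for each arc, which customers are served before it. This is also what the Dynamic Programming (DP) algorithm of Bellman [2] and Held and Karp [6] records. However, the DP formulation has a variable for each arc and each *set* of earlier customers, whereas [10] has one for each arc and each single customer. It is natural to ask how much of the DP geometry survives this compression. Given some paths, which other paths must be optimal for every linear objective that makes the given ones optimal? In the DP formulation, these are exactly the paths obtained by splicing the given ones at common states.

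Related questions have been studied for other polytopes. Recognizing nonadjacent vertices of the Traveling Salesman polytope is $\mathcal{NP}$-complete [11], while adjacency on flow polytopes of acyclic networks has a simple description [4]. Donoho and Tanner [5] determined when most vertex sets of a given size span faces of a randomly projected simplex. Closest to our setting, where the polytope is fixed and the vertices are random, Tropp [12] showed that $c\sqrt n$ random cuts, for a small constant $c$, typically span a simplex face of the elliptope, and hence of the cut polytope. Jagabathula and Shah [9] recover generically weighted mixtures of up to about $n\ln n$ random permutations from their position marginals. They also show that nonnegativity alone typically fails to identify a mixture of even two.

In this paper, we show that $\mathcal{CR}$ gives the same answer as the DP formulation for every three paths, though not for every four. For $k$ independent, uniformly random paths, the following hold with probability tending to one as $n\to\infty$.

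- If $k=o(n^{3/2})$, the paths are the vertices of a simplex face.
- If $k\le n^2/(\ln n)^{1500}$, the smallest face containing them has only the vertices forced by splicing. It is a join of points and parallelograms.
- If $k\ge Cn^2\ln n$, no facet contains them all.

We also find the limiting probability of a simplex face for every $k$. A counting argument shows that no 0–1 formulation with $O(n^3)$ variables and one vertex per path can improve the second range by more than a power of $\ln n$. For the LOP and Hamiltonian path polytopes, the corresponding range ends at $O(n)$ or earlier. We know of no published results on the low-dimensional faces of $\mathcal{CR}$.

Section 2 recalls the formulation and relates it to the DP network. Section 3 treats sets of at most four paths. Section 4 contains the main result, and Section 5 deals with larger samples. Section 6 closes the paper with some open questions.

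## 2. The formulation and its network

Let $V=\{1,\dots,n\}$ be the set of customers and let $0$ be the depot. A *path* is a permutation $\sigma=(\sigma_1,\dots,\sigma_n)$ of $V$, and an *arc* is an ordered pair of distinct customers. The 0–1 variables of [10] are as follows:

- $x_{ij}=1$ if $i$ is visited before $j$;
- $f_{0j}^j=1$ if $j$ is visited first;
- $f_{ij}^l=1$ if arc $(i,j)$ is used on the way from the depot to $l$.

The polytope $\mathcal{CR}$ is the convex hull of these $n!$ vectors. We identify each path with its vertex. For $e=(i,j)$, write $y_e=f_{ij}^j$ for the indicator that $e$ is used. The flow equations

$$x_{jl}=\sum_{i\in V\setminus\{j\}}f_{ji}^l=f_{0j}^j+\sum_{i\in V\setminus\{j,l\}}f_{ij}^l \tag{1}$$

express every variable linearly in the $y_e$ and the $f_e^l$ with $l\notin e$. For a set $\Pi$ of paths, $F(\Pi)$ denotes the smallest face of $\mathcal{CR}$ containing $\Pi$.

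Put $m=n-2$. For $0\le t\le m$, *step $t$* of $\sigma$ is the pair $(A_t,e_t)$, where $A_t=\{\sigma_1,\dots,\sigma_t\}$ and $e_t=(\sigma_{t+1},\sigma_{t+2})$. The DP network has a node $(A,i)$ for each $A\subset V$ and $i\notin A$. Step $(A,(i,j))$ leads from $(A,i)$ to $(A\cup\{i\},j)$. The variables above are linear in the step indicators, so $\mathcal{CR}$ is a projection of the polytope of unit flows in this network.

Let $\Pi^*$ be the set of paths each of whose steps occurs in some member of $\Pi$. These are the vertices of the smallest face of the flow polytope containing $\Pi$. Moreover,

$$\Pi^*\subseteq F(\Pi). \tag{2}$$

Indeed, one may subtract a small multiple of any $\sigma\in\Pi^*$ from the average flow of $\Pi$ and decompose the remainder into paths.

Two paths $\pi,\tau$ are *twins* if they begin with $(i,j,h)$ and $(j,i,h)$, or end with $(h,j,i)$ and $(h,i,j)$. Interchanging $i$ and $j$ in both gives their *offspring* $\pi',\tau'\in\{\pi,\tau\}^*$, and

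$$\pi+\tau=\pi'+\tau'. \tag{3}$$

## 3. Faces spanned by few paths

**Proposition 1.** *If $|\Pi|\le3$, the vertex set of $F(\Pi)$ is $\Pi^*$.*

**Proof.** Let $\mu$ be the uniform distribution on $\Pi$. Every vertex of $F(\Pi)$ is in the support of some distribution $\nu$ on paths with the same barycenter as $\mu$. It suffices to show that $\mu$ and $\nu$ induce the same flow in the DP network.

The barycenter determines the total flow on the steps $(A,e)$ with a given arc $e$, and the flow-weighted sum of their vectors $\mathbf 1_A$. A 0–1 vector is not a convex combination of other 0–1 vectors. Hence the two flows agree on all steps whose arc is used by at most one member of $\Pi$.

Each customer has at most one outgoing arc used by two or more members of $\Pi$. Thus, at each node, the flows agree on all outgoing steps but possibly one. Both send $f_{0i}^i$ through $(\emptyset,i)$. Flow conservation and induction on $|A|$ finish the proof. □

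In particular, $\mathcal{CR}$ and the flow polytope have the same graph. If the positions at which two paths occupy different DP nodes form $b$ maximal intervals, splicing produces $2^b$ paths. The two paths are therefore adjacent exactly when $b=1$, as in [4]. This can be tested in linear time.

**Proposition 2.** *For $n\ge10$, there is a set $\Pi$ of four paths such that $F(\Pi)$ has vertices outside $\Pi^*$.*

**Proof.** For $p,q,r\in\{0,1\}$, consider the path

$$(i_p,\ s_1,\ j_q,\ s_2,\ h_r,\ h_{1-r},\ s_3,\ i_{1-p},\ s_4,\ j_{1-q},\ \dots),$$

with the remaining customers in a fixed order. The position of a customer depends on at most one bit. So does the presence of an arc, and each arc can occur in only one position. Every variable thus depends on at most two bits.

It follows that the four paths with $p+q+r$ even have the same sum as the four with $p+q+r$ odd. Let $\Pi$ consist of the former. The latter lie in $F(\Pi)$, but not in $\Pi^*$, since step 4 determines all three bits. □

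## 4. Faces spanned by random paths

A *sample* is a family $\Pi$ of $k$ independent, uniformly random paths. We write *w.h.p.* for "with probability tending to one as $n\to\infty$, uniformly over the stated range of $k$". All implied constants are absolute, and $n$ is assumed large.

**Proposition 3.** *Let $k\le n^2/(\ln n)^{1500}$, and let $X$ be the number of twin pairs in the sample. W.h.p. these pairs are disjoint, and $F(\Pi)$ has dimension $k+X-1$ and exactly $k+2X$ vertices, namely the sample paths and the offspring of the twins. In particular, its vertex set is $\Pi^*$.*

We construct an objective function maximized exactly at these paths. It rewards each step for its correlation with the sample steps on the same arc, an idea borrowed from Hopfield's associative memory [8]. We show that this function decreases away from the sample. Two small corrections then settle the near ties and give all sample paths the same value.

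### 4.1. Comparing two paths

The *depth* of step $t$ is $d_t=\min(t,m-t)$. With a step $(A,e)$, $|A|=t$, associate

$$u=\mathbf 1_A-\frac tm\mathbf 1_{V\setminus e}\in\mathbb R^V,\qquad a_t=\|u\|=\sqrt{t(m-t)/m},\qquad \psi=u/a_t,$$

with $\psi=0$ at depth $0$. Note that $d_t/2\le a_t^2\le d_t$ and $a_t\le\sqrt n/2$.

Write $u_e(\sigma)$ and $\psi_e(\sigma)$ for the vectors of the step of $\sigma$ on arc $e$, taken to be zero if $e$ is not used. Write $\psi_t(\sigma)$ for the vector $\psi$ of step $t$. The vector $U(\sigma)=(u_e(\sigma))_e$ is linear in the variables of $\mathcal{CR}$, because $y_e-f_e^l$ indicates that $e$ is used and $l$ precedes it. Define

$$\rho_t(\pi,\sigma)=\langle\psi_{e_t(\sigma)}(\pi),\psi_t(\sigma)\rangle,\qquad \Lambda(\pi,\sigma)=\sum_t a_t\bigl(1-\rho_t(\pi,\sigma)\bigr).$$

Thus $\Lambda$ measures how far $\sigma$ is from $\pi$. Finally, let $\lambda_t=\ln(t/(m-t))$. Its derivative in $t$ is at most $2/d_t$.

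**Lemma 1.**

(a) *For steps of positive depth, $\|\psi_t(\sigma)-\psi_{t'}(\sigma)\|^2\le|\lambda_t-\lambda_{t'}|$.*

(b) *Let $(A,e)$ and $(A',e)$ have positive depths $d,d'$, and put $\rho=\langle\psi,\psi'\rangle$. Then $|\rho|\le\sqrt{d'/d}$, $|\rho|\le a_{d'}/a_d$ and $|A\triangle A'|\le m(1-\rho)$.*

**Proof.** (a) Let $t<t'$, with vectors $u,u'$. Since the entries of $u'$ sum to zero,

$$\langle u,u'\rangle=\sum_{l\in A_t}u'(l)+\frac tm\sum_{l\in e_t}u'(l)\ge \frac{t(m-t')}m.$$

Hence $\langle\psi_t,\psi_{t'}\rangle\ge\exp(-|\lambda_t-\lambda_{t'}|/2)\ge1-|\lambda_t-\lambda_{t'}|/2$.

(b) The *short side* $S$ of a step is $A$ if $|A|\le m/2$, and $V\setminus(A\cup e)$ otherwise. We have

$$\langle u,u'\rangle=\pm\bigl(|S\cap S'|-dd'/m\bigr), \tag{4}$$

with the plus sign when both steps lie in the same half of their paths. For $d'\le d$, the absolute value is at most $d'(m-d)/m$. This gives $|\rho|\le\sqrt{d'/d}\le a_{d'}/a_d$. For $d'>d$ both bounds are trivial. Next,

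$$\frac{\langle u,u'\rangle}{\|u\|^2}=1-\frac{|A\setminus A'|}{|A|}-\frac{|A'\setminus A|}{m-|A|}\le1-\frac{|A\triangle A'|}m.$$

If $\rho>0$, multiplying this by the symmetric inequality gives the last bound. If $\rho\le0$, that bound is trivial. □

For $1\le d\le m/2$, *window $d$* of a path consists of its $\ell_d=m-2d+1$ steps of depth at least $d$. Let $\Psi^d(\sigma)$ have component $\psi_e(\sigma)$ on the arcs of this window, and zero elsewhere. Given $\pi$ and $\sigma$, put

$$D_d=\tfrac12\|\Psi^d(\sigma)-\Psi^d(\pi)\|^2,\qquad E_d=mD_d/\ell_d\ge D_d,\qquad \alpha_d=a_d-a_{d-1}>0.$$

A step $t$ in the window of $\sigma$ contributes $1-\rho_t(\pi,\sigma)$ to $D_d$ if its arc lies in the window of $\pi$. Otherwise it contributes $1$.

**Lemma 2.** *Let $\Lambda=\Lambda(\pi,\sigma)$.*

(a) *$\sum_d\alpha_dE_d\le4\Lambda$.*

(b) *If the windows $d$ of $\pi$ and $\sigma$ differ, then $E_d\ge1$ and $\Lambda\ge a_d/4$. In particular, $\Lambda\ge a_1/4$ whenever $\sigma\ne\pi$.*

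(c) *For fixed $\pi$, $d$ and an integer $j\ge1$, at most $n^{5j}$ different windows have $E_d\le j$.*

(d) *$\|U(\sigma)-U(\pi)\|_1\le4\sqrt n\,\Lambda$.*

**Proof.** (a) Since $a_d^2-a_{d-1}^2=\ell_d/m$, we have

$$\alpha_dm/\ell_d=1/(a_d+a_{d-1})\le\sqrt2\,(\sqrt d-\sqrt{d-1}).$$

Consider a step of $\sigma$ of depth $d$ whose arc has depth $d'$ in $\pi$, with $d'=0$ if the arc is absent. By Lemma 1(b), its total contribution is at most

$$\sqrt2\Bigl(\sqrt d-\rho_t\sqrt{\min(d,d')}\Bigr)\le2\sqrt{2d}\,(1-\rho_t)\le4a_d(1-\rho_t).$$

(b) If the windows have different arcs, then $D_d\ge1$. Otherwise they traverse the same arcs in the same order, and their sets $A_t$ differ at every step. Lemma 1(b) then gives $D_d\ge\ell_d/m$. All wider windows differ as well, so (a) gives $4\Lambda\ge\alpha_1+\dots+\alpha_d=a_d$. Finally, window 1 determines the whole path.

(c) At most $j$ arcs of the window lie outside the window of $\pi$. These arcs and the first customer determine the sequence of arcs, giving at most $n^{2j+1}$ choices. It remains to specify the set $A_t$ for one step.

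If $j\ge m$, there are at most $2^m\le n^j$ choices. Otherwise some step contributes at most $j/m<1$ to $D_d$. Its arc lies in the window of $\pi$, and the two predecessor sets differ in at most $j$ elements. This leaves at most $n^{j+1}$ choices.

(d) On $V\setminus e$, the vector $u_e(\sigma)-u_e(\pi)$ is an integer vector minus its mean. For independent copies $\xi,\xi'$ of an integer random variable,

$$\mathbb E|\xi-\mathbb E\xi|\le\mathbb E|\xi-\xi'|\le\mathbb E(\xi-\xi')^2=2\operatorname{Var}\xi.$$

As $\|U(\sigma)\|=\|U(\pi)\|$, it follows that

$$\|U(\sigma)-U(\pi)\|_1\le2\|U(\sigma)-U(\pi)\|^2=4\sum_ta_t(a_t-a'_t\rho_t),$$

where $a'_t=\|u_{e_t(\sigma)}(\pi)\|$. If $\rho_t\ge0$, then $a_t-a'_t\rho_t\le a_t(1-\rho_t^2)\le\sqrt n(1-\rho_t)$. If $\rho_t<0$, the final bound follows from $a_t,a'_t\le\sqrt n/2$. □

### 4.2. Properties of the sample

Put $L=\ln n$ and $\eta=L^{-5}$, so that $k\le\eta^{300}n^2$. The *zone* of a path is the set of its first $Y$ and last $Y$ customers, where $Y=\lceil\eta^{-64}\rceil$. Our initial objective function is the linear function

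$$g_0(\sigma)=\sum_{\tau\in\Pi}K(\tau,\sigma),\qquad K(\tau,\sigma)=\sum_e\langle\psi_e(\tau),u_e(\sigma)\rangle=\sum_ta_t\rho_t(\tau,\sigma).$$

**Lemma 3.** *W.h.p. the sample has the following properties.*

- **(P1)** *Two sample paths share at most $L$ arcs.*
- **(P2)** *Steps of different sample paths satisfy $|\langle u,\psi'\rangle|=O(L)$. If one of them has depth at least $\eta^{-8}$, then $|\langle\psi,\psi'\rangle|\le\eta^3$.*
- **(P3)** *No two customers lie together in more than $L$ zones.*
- **(P4)** *Two zones share at most three customers. Call two paths* close *if their zones share three. Each path is close to at most one other, and the shared triples of different close pairs have at most one common customer.*
- **(P5)** *$X\le n/100$, and the values of $g_0$ on the sample differ by at most $n$.*

**Proof.** Any $j$ given arcs all lie in a random path with probability at most $(n-j)!/n!\le(\mathrm e/n)^j$. Hence the number $J$ of its arcs in a fixed set of at most $2n$ arcs satisfies

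$$\Pr(J\ge j)\le(2\mathrm e)^j/j!. \tag{5}$$

For $j\ge L$ this is $n^{-\omega(1)}$, which proves (P1).

For (P2), fix $\psi'$ of depth $d'\ge1$. Its entries have mean zero, mean square $1/n$ and absolute value at most $\sqrt{2/d'}$. For step $t\le m/2$ of a random path,

$$\langle u,\psi'\rangle=\sum_{l\in A_t}\psi'(l)+\frac tm\sum_{l\in e_t}\psi'(l).$$

Bernstein's inequality applies to sampling without replacement by [7, Theorem 4]. It bounds the absolute value of this expression by $O(\sqrt{tL/n}+L/\sqrt{d'})$, except with probability $n^{-7}$. The case $t>m/2$ is symmetric. There are at most $n^6$ pairs of steps, and division by $a_t$ gives the second assertion.

The number of zones containing two given customers is binomial with mean less than 1. This proves (P3).

A random zone meets a given one in at least $j$ customers with probability at most $p^j$, where $p=4Y^2/n$. The triples of disjoint close pairs are independent and uniform. The probability that (P4) fails is therefore $O(k^2p^4+k^3p^6+k^4p^6/n^2)=O(\eta^{88})$.

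For (P5), first note that $\mathbb EX=O(k^2/n^3)=o(n)$. Under (P1) and (P2), $|K(\tau,\pi)|\le L^3$ for different sample paths. Truncate these variables to $[-L^3,L^3]$. Given $\pi$, they are independent, with a law that does not depend on $\pi$. By Hoeffding's inequality, their sum is within $n/2$ of its mean except with probability $2\exp(-n^2/(8kL^6))=n^{-\omega(1)}$. The term $K(\pi,\pi)$ is constant. □

We split each correlation into a small part and an excess:

$$\operatorname{cl}(\rho)=\max(-\eta,\min(\eta,\rho)),\qquad\operatorname{ex}(\rho)=\rho-\operatorname{cl}(\rho).$$

**Lemma 4.** *W.h.p., for every $\pi\in\Pi$ and every path $\sigma$,*

$$\Bigl|\sum_{\tau\in\Pi\setminus\{\pi\}}\sum_ta_t\bigl(\operatorname{cl}\rho_t(\tau,\sigma)-\operatorname{cl}\rho_t(\tau,\pi)\bigr)\Bigr|\le4\sqrt\eta\,\Lambda(\pi,\sigma).$$

**Proof.** Condition on $\pi$. Fix $d$ and a window $d$ of some path $\sigma$, different from that of $\pi$. For a random path $\tau$, let

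$$Q(\tau)=\sum_{t=d}^{m-d}\bigl(\operatorname{cl}\rho_t(\tau,\sigma)-\operatorname{cl}\rho_t(\tau,\pi)\bigr).$$

Relabeling the customers shows that $\mathbb EQ=0$. Put $v=\Psi^d(\sigma)-\Psi^d(\pi)$, and let $J$ count the arcs of $\tau$ in the two windows. Since $\operatorname{cl}$ is 1-Lipschitz,

$$|Q|\le2\eta J,\qquad Q^2\le J\sum_e\langle\psi_e(\tau),v_e\rangle^2\le2JD_d.$$

An arc $e$ is used with probability $1/n$. Given that it is, $\psi_e(\tau)$ has exchangeable entries on $V\setminus e$, sum zero and norm at most 1. Thus

$$\mathbb E\sum_e\langle\psi_e(\tau),v_e\rangle^2\le \frac{2D_d}{n(m-1)}.$$

Take $\theta=1/(2\eta L)$. Separating the event $J\le L$ from its complement, and using (5) on the latter, we obtain $\mathbb E[Q^2\exp(\theta|Q|)]=O(LD_d/n^2)$. Consequently,

$$\mathbb E\exp\Bigl(\pm\theta\sum_{\tau\ne\pi}Q(\tau)\Bigr)\le\exp\bigl(O(k\theta^2LD_d/n^2)\bigr)\le\exp(E_d).$$

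As $\theta\sqrt\eta=L^{3/2}/2$, the event $|\sum_\tau Q(\tau)|>\sqrt\eta E_d$ has probability at most $n^{-20E_d}$.

Group the windows by $j=\lceil E_d\rceil\le2E_d$. By Lemma 2(c), the probability that this event occurs for some $\pi$, $d$ and window is at most $n^3\sum_{j\ge1}n^{5j-10j}=o(1)$. For equal windows, $Q=0$. Summing over $d$ with weights $\alpha_d$ and applying Lemma 2(a) completes the proof. □

The last property will allow us to equalize the values of the sample paths.

**Lemma 5.** *W.h.p., for every set $B$ of at most $n/50$ arcs and every $z\in[-2n,2n]^\Pi$, there is a vector $\delta=(\delta_e)_e$ such that $\delta_e=0$ for $e\in B$, $\|\delta\|_\infty\le2\eta^2/\sqrt n$, and $\langle\delta,U(\pi)\rangle=z_\pi$ for all $\pi\in\Pi$.*

**Proof.** By Linear Programming duality, it suffices to prove that

$$\sum_{e\notin B}\Bigl\|\sum_\pi w_\pi u_e(\pi)\Bigr\|_1\ge\eta^{-2}n^{3/2}\|w\|_1\qquad\text{for all }w\in\mathbb R^\Pi. \tag{6}$$

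Generate each path by sorting independent uniform times in $[0,1]$. Call one of its arcs *central* if both endpoints have times in $[1/4,3/4]$. By Chernoff's bound, w.h.p. each sample path has at least $n/3$ central arcs, and each arc is used by at most $N=2\eta^{300}n$ sample paths.

Fix $e$. Condition on the set $I$ of sample paths using it, with $|I|\le N$, and on the times of its endpoints. In each of these paths, the other customers precede $e$ independently with a common probability. That probability lies in $[1/4,3/4]$ when $e$ is central.

Fix $w\in\mathbb R^I$, and let $w^\circ$ be its restriction to the paths for which $e$ is central. Form $\lfloor m/2\rfloor$ disjoint pairs of customers outside $e$. On each pair, the two entries of $\sum_\pi w_\pi u_e(\pi)$ differ by $\sum_\pi w_\pi\xi_\pi$. Here the $\xi_\pi\in\{0,\pm1\}$ are independent and symmetric, and are nonzero with probability at least $3/8$ in the central case.

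The central part of this sum has second moment at least $\frac38\|w^\circ\|^2$ and fourth moment at most $3\|w^\circ\|^4$. By the Paley–Zygmund inequality and symmetry, the whole sum has absolute value at least $\|w^\circ\|/4$ with probability bounded away from zero. Different pairs are independent. Hence, for a constant $c>0$,

$$\Bigl\|\sum_{\pi\in I}w_\pi u_e(\pi)\Bigr\|_1\ge cn\|w^\circ\|$$

except with probability $\exp(-cn)$.

Take a union bound over all arcs and all $w\in[-1,1]^I$ with entries in $n^{-3}\mathbb Z$. There are at most $(3n^3)^N=\exp(o(n))$ such vectors. By rounding and scaling, w.h.p. every arc $e$ and every $w\in\mathbb R^I$ satisfy

$$\Bigl\|\sum_{\pi\in I}w_\pi u_e(\pi)\Bigr\|_1\ge \frac{cn}{\sqrt N}\|w^\circ\|_1-\|w\|_1.$$

Each path has at least $n/4$ central arcs outside $B$. Summing over $e\notin B$ gives the factor $cn^2/(4\sqrt N)-n\ge\eta^{-2}n^{3/2}$, which proves (6). □

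### 4.3. The objective function

Assume the conclusions of Lemmas 3–5. The rest of the proof of Proposition 3 is deterministic.

Call two sample paths *opposite* if one begins with $(i,j,h)$ and the other ends with $(j,h,i)$. Their *critical swaps* replace these triples by $(j,i,h)$. The critical swaps of twins are their offspring. Twin pairs and opposite pairs are close.

**Lemma 6.** *If $\sigma$ is a critical swap of $\pi\in\Pi$, then $g_0(\sigma)-g_0(\pi)\le5\sqrt\eta$. For every other path $\sigma$, some $\pi\in\Pi$ satisfies*

$$g_0(\sigma)-g_0(\pi)\le-\beta\Lambda(\pi,\sigma),$$

*where $\beta>0$ is an absolute constant.*

**Proof.** A sample path $\tau$ is *strong* at step $t$ of $\sigma$ if $|\rho_t(\tau,\sigma)|>\eta$. By Lemma 1(b), it then uses $e_t(\sigma)$ at a depth between $\eta^2d_t$ and $\eta^{-2}d_t$. A step is *deep* if $d_t\ge\eta^{-10}$. A deep step is *locked* to $\tau$ if $\rho_t(\tau,\sigma)\ge0.99$. We have

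$$|\lambda_t-\lambda_{t'}|>1\quad\text{whenever }t\text{ and }t'\text{ are locked to different paths.} \tag{7}$$

Otherwise, by Lemma 1(a), the two sample vectors would be within distance $1+2\sqrt{0.02}<1.3$, contradicting (P2).

Let $\pi$ be the path to which a deepest locked step is locked. If no step is locked, choose $\pi\in\Pi$ arbitrarily. For a critical swap, this rule selects the path from which it arose. Put $\Lambda=\Lambda(\pi,\sigma)$ and

$$R(\sigma)=\sum_{\tau\ne\pi}\sum_ta_t\operatorname{ex}\rho_t(\tau,\sigma),$$

and define $R(\pi)$ likewise. Lemma 4 gives

$$g_0(\sigma)-g_0(\pi)\le-\Lambda+R(\sigma)-R(\pi)+4\sqrt\eta\,\Lambda. \tag{8}$$

Two cases are involved.

**Case 1: $\Lambda\ge\eta^{-30}$.** We consider three kinds of steps.

*1. Steps that are not deep.* A strong path has both endpoints of the arc in its zone, so at most $L$ paths are strong, by (P3). These steps contribute at most $\eta^{-16}=o(\Lambda)$ in absolute value to each of $\Lambda$, $R(\sigma)$ and $R(\pi)$. By (P2), $R(\pi)$ has no other nonzero terms.

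*2. Deep steps with at least two strong paths.* Cover the range of $\lambda_t$ by at most $9L/\eta^2$ intervals of length $\eta^2/4$. In each interval that contains a step of $\sigma$, choose a representative step $t_0$.

A path that is strong at a deep step in this interval has a vector $\psi$, of depth at least $\eta^{-8}$, with $|\langle\psi,\psi_{t_0}(\sigma)\rangle|\ge\eta/2$. If there are $q$ such paths, add their vectors with suitable signs. Then (P2) yields

$$q\eta/2\le(q+q^2\eta^3)^{1/2},$$

so $q\le5/\eta^2$. Thus at most $\eta^{-5}$ paths are strong at deep steps. By (P1), there are at most $L\eta^{-10}$ steps of the present kind. If the deepest of them is $t$, of depth $d$, they contribute at most $\eta^{-16}\sqrt d$ in absolute value to each of $\Lambda$ and $R(\sigma)$.

Some $\tau\ne\pi$ is strong at $t$. Let $\psi$ be its vector on $e_t(\sigma)$. For $|t'-t|\le\eta^2d/16$, Lemma 1(a) gives $|\langle\psi,\psi_{t'}(\sigma)\rangle|\ge\eta/2$. On the other hand, every step vector $\psi'$ of $\pi$ has $|\langle\psi,\psi'\rangle|\le\eta^3$. Hence $1-\rho_{t'}(\pi,\sigma)\ge\eta^2/18$ for all these $t'$, and $\Lambda=\Omega(\eta^4d^{3/2})$. The contributions above are therefore $O(\eta^{-18}\Lambda^{1/3})=o(\Lambda)$.

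*3. Deep steps with at most one strong path.* Write $\Lambda-R(\sigma)=\sum_ta_t\omega_t$, where

$$\omega_t=1-\rho_t(\pi,\sigma)-\sum_{\tau\ne\pi}\operatorname{ex}\rho_t(\tau,\sigma).$$

If no $\tau\ne\pi$ is strong, then $\omega_t=1-\rho_t(\pi,\sigma)$. If $\tau\ne\pi$ is strong, then $\pi$ is not, and $\omega_t\ge1-\max(\eta,\rho_t(\tau,\sigma))$.

Call a step *foreign* if it is locked to a path other than $\pi$. For steps of the third kind we have $\omega_t\ge0$. Unless the step is foreign, we also have $\omega_t\ge(1-\rho_t(\pi,\sigma))/200$.

It remains to bound the share of $\Lambda$ carried by foreign steps. Suppose they exist, and let $d$ be their largest depth. They contribute at most $4da_d$ to $\Lambda$. Between a deepest foreign step and the step used to choose $\pi$, all depths are at least $d$. In this range, two successive locked steps are locked to different paths. By (7), they are more than $d/2$ apart. So there are at least $d/3$ unlocked steps of depth at least $d$, and they contribute at least $da_d/300$ to $\Lambda$.

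Steps that are not foreign thus carry at least $\Lambda/1201$. Combining the three kinds,

$$\Lambda-R(\sigma)+R(\pi)\ge\Bigl(\frac1{200\cdot1201}-o(1)\Bigr)\Lambda,$$

and (8) gives the required inequality.

**Case 2: $\Lambda<\eta^{-30}$.** We may assume $\sigma\ne\pi$. By Lemma 2(b), the two paths have the same window $Z=\lceil\eta^{-61}\rceil$. Thus $\sigma$ only reorders the first $Z$ and, separately, the last $Z$ customers of $\pi$.

Suppose that $\tau\ne\pi$ is strong at a step of $\sigma$. By (P2), this step has depth less than $Z$. The corresponding step of $\tau$ has depth $d'\le Z/\eta^2\le Y-2$. By (4), the two short sides intersect. Their intersection and the endpoints of the arc lie in the zones of both $\pi$ and $\tau$.

By (P4), $\tau$ is the unique path close to $\pi$, and the short sides share exactly one customer. The arc joins the two innermost members of the shared triple, both in $\sigma$ and in $\tau$. Hence $R(\sigma)$ has at most one nonzero term, and by (4) its absolute value is at most $1/a_{d'}$.

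The same reasoning applies to $R(\pi)$. If both are nonzero, they involve the same step of $\tau$ and have the same sign. Therefore either $R(\sigma)=R(\pi)=0$, or

$$R(\sigma)-R(\pi)\le1/a_{d'}. \tag{9}$$

If the front of $\pi$ is reordered, let $p\ge2$ be the last changed position there. The arc $(\sigma_p,\sigma_{p+1})$ is not in $\pi$ and contributes $a_{p-1}$ to $\Lambda$. The rear is symmetric. Thus $\Lambda\ge a_2$, unless $\sigma$ merely swaps the first two or the last two customers, in which case $\Lambda=a_1$.

Since $a_1\to1$ and $a_2\to\sqrt2$, (9) gives $R(\sigma)-R(\pi)\le\frac34\Lambda$, unless $\sigma$ is such a swap, $d'=1$ and $R(\sigma)>R(\pi)$. Outside this exception, (8) gives the required inequality.

In the exception we may assume, by symmetry, that $\pi=(i,j,h,\dots)$ and $\sigma=(j,i,h,\dots)$. Either step 1 of $\sigma$ has a positive excess, or step 1 of $\pi$ has a negative excess. In the first event $\tau$ begins with $(j,i,h)$, and in the second it ends with $(j,h,i)$. So $\sigma$ is a critical swap.

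Finally, every critical swap has $\Lambda=a_1$. For it, (8) and (9) give $g_0(\sigma)-g_0(\pi)\le1/a_1-a_1+4\sqrt\eta\le5\sqrt\eta$. □

**Proof of Proposition 3.** We first settle the critical swaps. Obtain $g_1$ from $g_0$ by adding the following terms.

- For each opposite pair $(i,j,h,\dots)$, $(\dots,j,h,i)$, add $\eta^{1/3}y_{(j,h)}$. Both critical swaps destroy this arc.
- For each twin pair $\pi=(i,j,h,\dots)$, $\tau=(j,i,h,\dots)$, add $(g_0(\pi')-g_0(\pi))\,y_{(j,h)}$. Treat twins at the rear symmetrically. By (3) and Lemma 6, the coefficient has absolute value at most $5\sqrt\eta$.

A critical swap changes only arcs within its own triple. By (P4), it changes only the term added for its own pair. Hence $g_1(\pi')=g_1(\pi)$ and, by (3), $g_1(\tau')=g_1(\tau)$ for twins. A critical swap in an opposite pair lowers $g_1$ by at least $\eta^{1/3}/2$.

Any path $\sigma\ne\pi$ has at most $2+\Lambda/a_1=O(\Lambda)$ arcs outside $\pi$. So the added terms alter $g_0(\sigma)-g_0(\pi)$ by $O(\eta^{1/3}\Lambda)$. It follows that, for every path $\sigma$ that is not an offspring, some $\pi\in\Pi$ satisfies

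$$g_1(\sigma)-g_1(\pi)\le-\tfrac12\eta^{1/3}\Lambda(\pi,\sigma). \tag{10}$$

By (P5), the values of $g_1$ on the sample differ by at most $2n$. Let $B$ consist of the arcs $(j,h)$ and $(i,h)$ of each twin pair at the front, and the corresponding arcs for twins at the rear. Then $|B|=2X\le n/50$. By Lemma 5, we can choose $\delta$, vanishing on $B$, such that $g=g_1+\langle\delta,U\rangle$ is constant on $\Pi$.

An offspring has the same vector $U$ as its parent outside $B$, so it takes the same value of $g$. By Lemma 2(d),

$$|\langle\delta,U(\sigma)-U(\pi)\rangle|\le8\eta^2\Lambda(\pi,\sigma).$$

Together with (10), this shows that $g$ is strictly smaller at every other path. The sample and the offspring are thus the vertices of a face. By (2), this face is $F(\Pi)$ and its vertex set is $\Pi^*$.

The twin pairs are disjoint by (P4), and the $k+2X$ vertices are distinct by (P1). By Lemma 5, the $k$ vectors $U(\pi)$ are linearly independent outside $B$. The $X$ differences $U(\pi')-U(\pi)$, one per twin pair, are nonzero and have disjoint supports within $B$. In view of (3), the dimension is $k+X-1$. □

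### 4.4. Simplex faces

**Proposition 4.** *As $n\to\infty$, uniformly in $k\ge1$, the probability that the sample paths are the $k$ vertices of a simplex face of $\mathcal{CR}$ is $\exp(-k^2/n^3)+o(1)$.*

**Proof.** In the range of Proposition 3, this probability is $\Pr(X=0)+o(1)$. A random path is a twin of a given one with probability $p=(2+o(1))/n^3$. The twin indicators are pairwise independent, and each is independent of the family of indicators that involve neither of its paths. The Chen–Stein bound [1, Theorem 1] gives

$$\Bigl|\Pr(X=0)-\exp\Bigl(-\tbinom k2p\Bigr)\Bigr|=O(k^3p^2)=o(1),$$

as required.

For larger $k$, the event would force the first $\lfloor n^{7/4}\rfloor$ sample paths to span a simplex face. We have just shown that this has probability $o(1)$. □

In particular, when $k=o(n^{3/2})$, w.h.p. every point in the convex hull of the sample has a unique representation as a convex combination of paths.

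## 5. Larger samples

We first show that the range of Proposition 3 is nearly the best possible for a formulation of this size.

**Proposition 5.** *Let $P\subset\mathbb R^N$ be a 0–1 polytope with $n!$ vertices, and let $k\le n^3$. Suppose that, with probability at least $1/2$, the smallest face containing $k$ independent uniform vertices has at most $2k$ vertices. Then $k=O(N/n)$.*

**Proof.** The sum of the $k$ vertices takes at most $(k+1)^N$ values and determines their smallest face. Hence $(n!)^k/2\le(k+1)^N(2k)^k$. Taking logarithms gives the result. □

For $\mathcal{CR}$, a slightly larger sample already lies in no proper face.

**Proposition 6.** *There is an absolute constant $C$ such that, for $k\ge Cn^2\ln n$, w.h.p. $F(\Pi)=\mathcal{CR}$.*

**Proof.** Let $W$ be the linear space parallel to $\mathcal{CR}$. Let $v_p(\pi)$ be the change in the vertex $\pi$ when the customers in positions $p$ and $p+1$ are swapped. These vectors, over all $\pi$ and $p$, span $W$.

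A *batch* consists of the vectors $v_p(\pi)$ for one path $\pi$ and all $p$ in one residue class modulo 4. Performing one of these swaps negates its own vector and leaves the others unchanged. Give each sample path an independent uniform residue. The law of its batch is then invariant under changing the signs of individual vectors.

A linear function maximized at every sample path is nonpositive on all these batches. It therefore suffices to show that they generate $W$ as a cone. We do so in three parts, the last of which uses random signs in the manner of Wendel [13].

*Part 1: some $M=O(n^2)$ batches span $W$.* By (1), every linear function on $\mathcal{CR}$ has the form

$$g=\sum_e\Bigl(\gamma_ey_e+\sum_{l\notin e}\delta_{e,l}f_e^l\Bigr).$$

Identify $V$ with $\mathbb Z_n$ and consider the quadruples

$$(a,b,c,d)=(i,\ i+r,\ i+r-1,\ i+r+1),\qquad i\in\mathbb Z_n,\quad3\le r\le n-2.$$

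Each customer lies in at most $4n$ of them. They can thus be split greedily into $O(n)$ classes of pairwise disjoint quadruples.

For each class and each customer $l$, list the quadruples of the class that avoid $l$, followed by the remaining customers other than $l$. Form two paths by putting $l$ first or last. Take all four batches of each of these $O(n^2)$ paths.

Suppose that $g$ vanishes on these batches. Comparing the swap of $b$ and $c$ in the two paths gives

$$\delta_{ab,l}+\delta_{bc,l}+\delta_{cd,l}=\delta_{ac,l}+\delta_{cb,l}+\delta_{bd,l}.$$

The arc $ab$ has difference $r$, while the other arcs have differences $r-1$, $\pm1$ or $2$. For each $l$, we thus obtain a triangular system of at least $n^2-8n$ equations. There are fewer than $n^3$ coefficients in all, so the span of the chosen batches has codimension $O(n^2)$ in $W$. Adding $O(n^2)$ further batches completes it.

*Part 2: random batches have large rank.* Let $H\subset W$ be a subspace of codimension $q\ge1$. After a uniformly random relabeling of the customers, the $M$ batches still span $W$. One of them therefore has expected rank at least $q/M$ modulo $H$. So a random batch has expected rank at least $q/(4M)$ modulo $H$.

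By iteration, a *group* of $28M$ independent random batches leaves expected codimension at most $\mathrm e^{-7}q$. Its rank modulo $H$ is at least $3q/4$, except with probability $4\mathrm e^{-7}$.

*Part 3: the cone is $W$.* Reveal the batches in rounds of 40 groups. Let $H$ be the largest subspace contained in the cone generated before the current round, and suppose it has codimension $q\ge1$.

From each group, greedily select a maximal subfamily that is independent modulo $H$. This selection does not depend on signs. With probability at least $1-160\mathrm e^{-7}>0.85$, all 40 subfamilies have at least $3q/4$ vectors. Condition on the selected vectors up to sign.

Consider the cone they generate in $W/H$, and its largest subspace $H'$. Some linear function vanishes on $H'$ and is positive on every generator outside $H'$. If $\dim H'\le q/2$, there are at least $10q$ such generators.

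An arrangement of at most $40q$ hyperplanes in dimension $q$ has at most $\sum_{i\le q}2^i\binom{40q}i\le(80\mathrm e)^q$ faces [3]. This bounds the number of sign patterns, zeros included, of linear functions on the selected vectors. The random signs make a pattern with at least $10q$ nonzero entries nonnegative with probability at most $2^{-10q}$. Hence

$$\Pr(\dim H'\le q/2)\le(80\mathrm e/1024)^q<0.22.$$

With conditional probability greater than $1/2$, each round therefore reduces the codimension by at least half. As $\dim W<n^3$, w.h.p. $O(\ln n)$ rounds suffice. They use $O(n^2\ln n)$ paths. □

## 6. Conclusions and future work

The formulation of [10] replaces the exponentially many DP variables by $O(n^3)$ sums of them. We have shown that this preserves the vertex sets of all faces generated by three paths, and of almost all faces generated by up to $n^2/(\ln n)^{1500}$ paths. In that range, the only likely obstruction to a simplex face is a pair of twins. Such pairs first appear when $k$ is of order $n^{3/2}$.

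The results on random paths are asymptotic, and no effort was made to reduce the exponent 1500. Propositions 3 and 6 locate the second transition only up to a power of $\ln n$. By analogy with [5], we conjecture that its order is $n^2/\ln n$. Our faces are exposed by general linear functions, in which the cost of an arc may depend on the customer being served. It remains open which of them can be exposed by ordinary deliveryman costs.

## References

[1] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: The Chen–Stein method, Annals of Probability 17 (1989) 9–25.

[2] R. Bellman, Dynamic programming treatment of the travelling salesman problem, Journal of the ACM 9 (1962) 61–63.

[3] R.C. Buck, Partition of space, American Mathematical Monthly 50 (1943) 541–544.

[4] J.-P. Doignon, K. Saito, Adjacencies on random ordering polytopes and flow polytopes, arXiv:2207.06925, 2022.

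[5] D.L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, Journal of the American Mathematical Society 22 (2009) 1–53.

[6] M. Held, R.M. Karp, A dynamic programming approach to sequencing problems, Journal of the SIAM 10 (1962) 196–210.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[8] J.J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proceedings of the National Academy of Sciences 79 (1982) 2554–2558.

[9] S. Jagabathula, D. Shah, Inferring rankings using constrained sensing, IEEE Transactions on Information Theory 57 (2011) 7288–7306.

[10] I. Méndez-Díaz, P. Zabala, A. Lucena, A new formulation for the Traveling Deliveryman Problem, Discrete Applied Mathematics 156 (2008) 3223–3237.

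[11] C.H. Papadimitriou, The adjacency relation on the traveling salesman polytope is NP-complete, Mathematical Programming 14 (1978) 312–324.

[12] J.A. Tropp, Simplicial faces of the set of correlation matrices, Discrete & Computational Geometry 60 (2018) 512–529.

[13] J.G. Wendel, A problem in geometric probability, Mathematica Scandinavica 11 (1962) 109–111.
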